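# The Price of a Closed-Credit Economy: Dilution and Efficiency in Repeated Slot Reallocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial credits let agents exchange resource rights without money, but a credit is worth only what the mechanism later delivers for it. We study what such economies achieve when agents value credits correctly and may sit out any time block. Blocks are i.i.d., values are private, independent and drawn from known distributions, and the value of a credit share does not vary with time. We first show that protecting nontraders from dilution can cost far more than budget balance. For every $\epsilon>0$, there is a two-agent market where money attains a $1-\epsilon$ fraction of the first-best gains from trade, while every closed-credit mechanism attains at most an $\epsilon$ fraction, at every discount rate. We then let the regulator hold a small reserve and issue credits, and we characterize exactly the positive gains that patient agents can sustain at each average rate of dilution. The mechanism behind this result is exactly Bayesian incentive compatible. If marginal values diminish and all agents can gain from trade, any average dilution rate above the discount rate lets patient agents approach a Pareto-efficient outcome. This threshold is tight with two agents.

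## I. Introduction

Kim et al. [1] recently proposed reallocating airport slots through a closed-credit economy. Airlines hold rights to slots, trade them for artificial credits when capacity falls, and carry the credits to later time blocks. A central requirement is *weak nontrader neutrality* (WNN): an agent that does not trade must not lose any of its share of the credits. Kim et al. identify WNN with weak budget balance within a block and derive an impossibility result from the Myerson–Satterthwaite theorem [2].

Their analysis values credits through a *predicted* value-to-go function, which is taken as given. The true value of a credit, however, is produced by the mechanism itself. It is therefore unclear whether the impossibility survives when predictions are correct, since repeated interaction often removes static incentive constraints [3], [4]. We ask what nontrader protection really costs and how much of it must be given up for efficiency. We assume i.i.d. blocks, independent private values with known distributions, and a time-invariant value-to-go.

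**Theoretical difficulties.** Let $r$ be the discount rate and $d$ the fraction of its credit share that a nontrader loses in a block. If an agent's balance is truly worth $J$, then taking part in the block is worth exactly $(r+d)J$ more to it than sitting out. This amount must cover its information rent. Consequently, no amount of patience lifts a closed economy above the static second best (Theorem 1).

A second obstacle has no static counterpart: an agent that holds the largest attainable balance cannot be paid. Such balances may be extremely unlikely, but they limit the value of every other balance. We construct markets in which this leaves every closed economy an arbitrarily small fraction of the gains from trade, although money is nearly efficient (Theorem 2). Thus WNN and budget balance, which are equivalent within a block, can be arbitrarily far apart across blocks.

**Proposed mechanism.** We convert a monetary mechanism into a credit mechanism by adding a dividend for participants, a small reserve, and exponentially rare corrective blocks with extra dilution (Theorem 3). Its true value-to-go is linear. As $r\to0$, it yields an exact characterization (Theorem 4). Positive gains can be sustained with average dilution $\kappa r$ if and only if money can deliver them while subsidizing *each agent separately* by at most $\kappa$ times its gain.

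**The dilution needed for efficiency.** Suppose marginal values diminish and all agents can gain from trade. Then every $\kappa>1$ sustains a Pareto-efficient outcome, for any number of heterogeneous multi-unit agents with endogenous trading roles. No $\kappa<1$ does so in a two-agent market with uniform values (Theorem 5). The universal threshold is therefore the discount rate itself.

**Airport slot allocation.** Section VI computes the trade-off in two stylized slot markets with uniform values. For $2m$ unit-demand airlines sharing $m$ slots, the dilution needed for efficiency is exactly $r/m$. Longer proofs appear in the appendix.

## II. Related Work

**Dynamic allocation without money.** Folk theorems [3] and linking mechanisms [4] approach efficiency in long relationships. Gorokh et al. [5] turn monetary mechanisms into approximately incentive-compatible artificial-currency mechanisms. Balseiro et al. [6] and Blanchard and Jaillet [7] obtain exact incentive compatibility and convergence rates for repeated assignment. These models do not require that an agent who declines a round keep both its entitlement and the value of its account. That requirement drives our results.

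Our construction uses established tools: promised utilities [8], transfers along tangent hyperplanes of a ball [3], [7], and expected-externality payments [9]. The reserve resembles the bounded account that Athey and Miller [10] use in repeated trade with money. In a favor-trading game, Hauser and Hopenhayn [11] find that letting entitlements drift between trades improves on simple chip counting.

**Bilateral exchange and double auctions.** With money, the second best is at least half of the first best in bilateral trade [12] and in broad classes of two-sided markets [13]. Theorem 2 shows that closed credits admit no such constant, even when every block is a bilateral trade. Corollary 1 uses [13] to recover a constant, in single-unit markets, from arbitrarily little dilution.

**Optimal inflation.** Friedman [14] recommends deflation at the discount rate. Later work shows that inflation can help by weakening outside options [15] or by financing net spending in trades [16]. Andolfatto [17] studies interest on money under voluntary participation. We share these qualitative ideas. Our contribution is the exact trade-off under two-sided private information, its distribution-free threshold, and the collapse of closed economies.

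## III. Model

### A. Preliminaries

There are $n\ge2$ agents and blocks $b=1,2,\dots$, discounted at rate $r>0$. Each block begins with a public state $s$ from a finite set. The state fixes an integer capacity $C$, baselines $e_i$, and maximum requirements $N_i$, with $0\le e_i\le N_i$ and $\sum_i e_i\le C$. In [1], the baseline is the scaled endowment rounded down.

Given $s$, agents independently and privately draw marginal values
$$v_i(1)\ge\dots\ge v_i(N_i)\ge0,\qquad \textstyle\sum_k v_i(k)\le\bar V.$$
Blocks are i.i.d., the distributions are commonly known, and each type space is the support of its distribution. We call these primitives a *market*.

An integer allocation $x$ is feasible if $0\le x_i\le N_i$ and $\sum_i x_i\le C$. Agent $i$'s *gain* is
$$\phi_i=\sum_{k\le x_i}v_i(k)-\sum_{k\le e_i}v_i(k).$$
Let $\mathcal G$ be the set of expected gain vectors of all randomized allocation rules, ignoring incentives. It is convex and compact. A gain vector is *Pareto efficient* if it is undominated in $\mathcal G$. Write $W(\lambda)=\max_{g\in\mathcal G}\lambda\cdot g$, and let $\mathrm{FB}=W(\mathbf 1)$ be the first best. A vector is *positive* if all its entries are, and $|\cdot|$ is the Euclidean norm.

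### B. True Non-myopic Value

A *credit mechanism* keeps a public ledger $\omega$, which may be arbitrarily rich. The ledger determines credit shares $w_i\ge0$ with $\sum_iw_i\le1$. Any remainder is the regulator's *reserve*. A block runs as follows, with all maps measurable.

1. After seeing $s$, the regulator issues new credits that make up a fraction $d=d(\omega,s)\in[0,1)$ of the enlarged supply. We call $d$ the *dilution*.
2. Each agent sees its values and either reports or sits out.
3. The mechanism chooses, possibly at random, a feasible allocation and a new ledger with shares $w'$. An agent that sat out keeps its $e_i$ items and its credits, so $w_i'=(1-d)w_i$.

**Definition 1 (True Value-to-Go).** Concave nondecreasing functions $J_i:[0,1]\to\mathbb R_+$ are a *true value-to-go* if, at every ledger and under truthful participation,
$$(1+r)J_i(w_i)=\mathbb E\big[\phi_i+J_i(w_i')\big].\tag{1}$$

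For a bounded process $X^b$, write
$$\langle X\rangle_\omega=\sum_{b\ge1}r(1+r)^{-b}\,\mathbb E[X^b]$$
for its discounted average under truthful play from $\omega$. Iterating (1) shows that
$$u_i(\omega):=rJ_i(w_i)=\langle\phi_i\rangle_\omega$$
is agent $i$'s average gain per block.

### C. Monetary Benchmark

A *monetary mechanism* $m$ operates for one block. It maps the state and reports to a possibly random allocation and bounded payments $t_i$, and it is Bayesian incentive compatible for the utilities $\phi_i-t_i$. It is *voluntary* if every type has nonnegative interim utility in every state. Its *gains* and *rents* are
$$g_i(m)=\mathbb E[\phi_i],\qquad \rho_i(m)=\mathbb E[\phi_i-t_i].$$
Thus $\rho_i-g_i$ is the expected subsidy to agent $i$.

Let $\mathcal F$ be the closure of the set of pairs $(g(m),\rho(m))$ over voluntary mechanisms. Lotteries over mechanisms make $\mathcal F$ convex, and $\rho\ge0$ on $\mathcal F$. For $\kappa\ge0$, define
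$$\mathrm{SB}(\kappa)=\max\{\mathbf 1\cdot g:\ (g,\rho)\in\mathcal F,\ \ \mathbf 1\cdot\rho\le(1+\kappa)\,\mathbf 1\cdot g\}.$$
The maximum is over a compact set. The value $\mathrm{SB}(0)$ is the usual second best with no expected deficit.

## IV. Problem Formulation

### A. Normative Properties

**Incentives and participation.** We impose the non-myopic properties of [1] with the true value-to-go. Participation is decided at the interim stage.

**Definition 2 (Admissibility).** A credit mechanism with a true value-to-go is *admissible* if the following hold at every ledger, state and type, given that the other agents participate truthfully.

- **Non-myopic incentive compatibility (NIC).** The truthful report maximizes $\mathbb E[\phi_i+J_i(w_i')\mid s,v_i]$.
- **Non-myopic individual rationality (NIR).** This maximum is at least $J_i((1-d)w_i)$.

By the one-shot deviation principle, truthful participation in every block is then a perfect Bayesian equilibrium.

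**Nontrader neutrality.** A block with $d=0$ preserves every nontrader's share of the supply. This is WNN, with the reserve counted in the supply. We measure departures from it in units of the discount rate.

**Definition 3 (Dilution Index).** The *dilution index* is $\sup_\omega\langle d\rangle_\omega/r$. A mechanism is *closed* if $d=0$ always.

**Sustainability.** We seek gains that persist however the balances evolve.

**Definition 4 (Sustainable Gains).** A positive vector $u$ is *$\kappa$-sustainable* if the following holds for every $\epsilon>0$ and all sufficiently small $r$. There are an admissible mechanism with dilution index at most $\kappa+\epsilon$ and an initial ledger from which truthful play keeps $|u(\omega^b)-u|\le\epsilon$ in every block.

### B. Two Impossibility Results

Since $J_i$ is concave and nonnegative, NIR implies
$$\mathbb E\big[\phi_i+J_i(w_i')\mid s,v_i\big]\ge(1-d)J_i(w_i).\tag{2}$$
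The results of this subsection use only (1), (2) and NIC. They therefore also hold when $J_i$ is any bounded nonnegative function of the whole ledger, provided $d$ bounds the fraction of that value which an agent loses by sitting out. They also hold under the ex post form of NIR used in [1], which is stronger than ours.

**Lemma 1 (Rent Identity).** *At every ledger $\omega$ of an admissible mechanism, the block's allocation rule and the payments $t_i=(1-d)J_i(w_i)-J_i(w_i')$ form a voluntary monetary mechanism $m_\omega$ with*
$$\rho_i(m_\omega)=\big(1+\mathbb E[d]/r\big)\,u_i(\omega).$$
*Moreover, $(u(\omega),\bar\rho(\omega))\in\mathcal F$, where $\bar\rho_i(\omega)=\langle(1+d/r)u_i\rangle_\omega$.*

*Proof.* NIC gives incentive compatibility, and (2) gives voluntariness. By (1), $\mathbb E[\phi_i-t_i]=(r+\mathbb E[d])J_i(w_i)$, which is the identity. The pair $(u(\omega),\bar\rho(\omega))$ is the discounted average of the pairs of the mechanisms $m_{\omega^b}$, so it lies in the closed convex set $\mathcal F$. ∎

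**Theorem 1 (Welfare Ceiling).** *For every $r>0$, every admissible mechanism with dilution index at most $\kappa$ satisfies $\sum_iu_i(\omega)\le\mathrm{SB}(\kappa)$ at every ledger.*

*Proof.* Let $S=\sup_\omega\mathbf 1\cdot u(\omega)$. Then $\mathbf 1\cdot\bar\rho(\omega)\le(1+\kappa)S$ for every $\omega$. Take ledgers along which $\mathbf 1\cdot u(\omega)\to S$. A subsequence of the pairs in Lemma 1 converges to some $(g,\rho)\in\mathcal F$ with $\mathbf 1\cdot g=S$ and $\mathbf 1\cdot\rho\le(1+\kappa)S$. Hence $S\le\mathrm{SB}(\kappa)$. ∎

The case $\kappa=0$ shows that the Myerson–Satterthwaite loss survives correct predictions and unlimited patience. The loss of a closed economy can in fact be much larger.

**Theorem 2 (Collapse of Closed Economies).** *For every $\epsilon>0$, there is a market with two agents, one item and two states in which the following hold.*

1. *A voluntary monetary mechanism attains total gain above $(1-\epsilon)\mathrm{FB}$, and each agent's expected payment is strictly positive.*
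2. *For every $r>0$, every closed admissible mechanism has total gain at most $\epsilon\,\mathrm{FB}$ at every ledger. This remains true if $d\le r/2$ is allowed in every block.*

In this market, agent 1 earns almost all the surplus as a seller's rent and must spend it as a buyer. At its richest it cannot be paid, so its value must come from its rent as a buyer. Any such rent requires a comparable rent for agent 2, whose balance is then too small to support it.

## V. Mechanism Design

Theorem 2 shows that a small cap on the dilution of every block can be ruinous. We therefore keep dilution low on average and allow it to be higher in rare blocks.

### A. Proposed Mechanism

The inputs are a number $\kappa\ge0$, a positive weight vector $\lambda$, and a voluntary monetary mechanism $m^*$ whose gains $g^*$ and rents $\rho^*$ satisfy
$$\rho_i^*<(1+\kappa)g_i^*\quad\text{for all }i.\tag{3}$$
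In particular, $g^*$ is positive. We may assume that truthful agents have nonnegative utility in every realization of $m^*$. Otherwise, charge each agent its reported realized gain minus the interim utility of its report. This leaves interim payments unchanged.

The construction uses constants $0<R\le\gamma$, $\eta>0$ and $K\ge\kappa$. They are fixed in Appendix B and do not depend on $r$.

*1) Ledger.* Let $\bar u=g^*-2\gamma\mathbf 1$ and $\Lambda=\lambda\cdot\bar u+R|\lambda|$. The ledger records a vector $z$ with $|z|\le R$, initially $z=0$. With $u=\bar u+z$, set
$$w_i=\lambda_iu_i/\Lambda,\qquad J_i(w)=\alpha_iw,\qquad\alpha_i=\Lambda/(r\lambda_i).$$

*2) Steering.* Let $m^{(i)}$ run $m^*$ with agent $i$'s report replaced by a fresh draw from its distribution. It then gives agent $i$ no items and, in place of its payment, a transfer of $\bar V$. The other agents' gains and rents are unchanged, while agent $i$'s gain falls by
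$$\mu_i=g_i^*+\mathbb E\sum_{k\le e_i}v_i(k)>0.$$
Let $m(z)$ run each $m^{(i)}$ with probability $(2\gamma-z_i-\gamma z_i/R)/\mu_i$, and run $m^*$ otherwise. Then
$$g(m(z))=u+\gamma z/R.\tag{4}$$
Agents with high balances thus receive slightly more items and run their balances down.

*3) Balanced payments.* Let $j$ and $j'$ have the largest and second-largest $|z_i|$, and suppose $z_{j'}\ne0$. Set $\pi(j)=j'$, and $\pi(i)=j$ for $i\ne j$. Let $\tau_i=\mathbb E[t_i\mid s,v_i]-\mathbb E[t_i\mid s]$ be the centered interim payment in $m(z)$. The mechanism $\tilde m(z)$ uses the allocation of $m(z)$ and the payments
$$\tilde t_i=\tau_i-\sum_{k:\,\pi(k)=i}\frac{z_k}{z_i}\,\tau_k.$$
By independence, interim payments change only by a constant in each state, so incentives are preserved. Moreover, $\mathbb E[\tilde t]=0$, and $z\cdot\tilde t=0$ for all reports.

**Algorithm 1: One block of the credit mechanism**

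1. If $|z|\le R/2$, the block is *ordinary*. Set $d=\kappa r$ and $m=m(z)$.
2. Otherwise the block is *corrective*. Set $d=Kr$ and choose $m$ as follows.
   - (a) If $|z_{j'}|\ge\eta|z_j|$, use $\tilde m(z)$.
   - (b) If not, and $z_j<0$, keep the baseline allocation with $t=0$.
   - (c) If not, and $z_j>0$, give $\min\{N_j,C\}$ items to agent $j$ and none to the others, with $t=0$.
3. Run $m$ on the reports to obtain an allocation and payments $t$.
4. Compute the dividends $D_i=(1+d/r)u_i-\rho_i(m)$.
5. Charge $T_i=(t_i-D_i)/\alpha_i$ and set $w_i'=(1-d)w_i-T_i$. The reserve holds the remainder.

*4) Block transitions.* Step 5 is equivalent to
$$z'=z+r\Delta,\qquad\Delta=u-g(m)-\big(t-\mathbb E[t]\big).\tag{5}$$
To handle agents that sit out, the ledger also records a scale $\ell\in(0,1]$, initially $1$, that multiplies all shares. If anyone sits out, everyone keeps the baseline, $z$ is unchanged, and $\ell$ becomes $(1-d)\ell$. At scale $\ell$, the chosen allocation is carried out with probability $\ell$ and the baseline is kept otherwise. The charges $T_i$ are multiplied by $\ell$, and $z$ still follows (5). Under truthful participation, $\ell$ stays at $1$.

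### B. Theoretical Analysis

*1) Incentives and nontrader protection.*

**Theorem 3.** *Assume (3) and fix $\epsilon>0$. The constants can be chosen so that, for all sufficiently small $r$, Algorithm 1 is admissible with true value-to-go $J_i(w)=\alpha_iw$ and has dilution index at most $\kappa+\epsilon$. In every block of truthful play:*

1. *$|u-g^*|\le\epsilon$, the reserve is at most $\epsilon$, and NIR holds in every realization.*
2. *The block is corrective with probability at most $c_1e^{-c_2/r}$, where $c_1,c_2>0$ depend on neither $r$ nor the block.*

Take $\kappa=0$ in the market of Theorem 2. Patient agents then obtain almost the entire first best, and each block satisfies WNN except with exponentially small probability. Forbidding these rare exceptions destroys almost all gains.

*2) The exact trade-off.* Call a market *symmetric* if every permutation of the agents leaves it unchanged up to a relabeling of states.

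**Theorem 4 (Characterization).** *Let $\kappa\ge0$. A positive vector $u$ is $\kappa$-sustainable if and only if*
$$(u,\rho)\in\mathcal F\quad\text{for some }\rho\text{ with }\rho_i\le(1+\kappa)u_i\text{ for all }i.$$
*In a symmetric market with $\mathrm{SB}(\kappa)>0$, the largest $\kappa$-sustainable total gain is exactly $\mathrm{SB}(\kappa)$.*

*3) Efficiency.* We say that *all agents can gain* if $\mathcal G$ contains a positive vector. The *bilateral market* has two agents and one item. A public fair coin selects the holder in each block, and values are i.i.d. with a positive density on $[0,1]$.

**Theorem 5 (The Discount Rate Is the Threshold).**

1. *Every market has $\mathrm{SB}(1)=\mathrm{FB}$. If all agents can gain, then for every $\kappa>1$ some Vickrey–Clarke–Groves (VCG) mechanism with positive weights satisfies (3). Its gain vector is Pareto efficient and $\kappa$-sustainable.*
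2. *In every bilateral market, $\mathrm{SB}(\kappa)<\mathrm{FB}$ for all $\kappa<1$. If values are uniform, no Pareto-efficient vector is $\kappa$-sustainable for any $\kappa<1$.*

In an asymmetric market, the weights in part 1 come from a fixed point, so the outcome need not maximize the unweighted sum of gains. With these weights as $\lambda$, the mechanism $m^*$ is an ordinary VCG exchange on the credit-denominated values $v_i(k)/\alpha_i$. New credits pay its deficit, which never exceeds the gains from trade.

Smaller dilution still gives a constant guarantee in single-unit markets.

**Corollary 1.** *Suppose all agents can gain, values have finite supports, and every state has $N_i\le1$ and $C=\sum_ie_i$. Let $0<\kappa\le1$ and $0<\theta<1/(2-\kappa)$. Then some $\kappa$-sustainable $u$ satisfies $\lambda\cdot u\ge\theta W(\lambda)$ for a positive $\lambda$. In particular, no allocation rule multiplies every agent's gain by more than $1/\theta$.*

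## VI. Examples

Both examples are symmetric, so Theorem 4 reduces them to computing $\mathrm{SB}(\kappa)$.

*a) Two airlines and one slot.* Consider the uniform bilateral market, and let $X$ be the buyer's value minus the holder's. Discarding the slot never helps. By the envelope formula, the total rent is at least $\mathbb E[(1-X)\mathbf 1_{\rm trade}]$, while the total gain is $\mathbb E[X\mathbf 1_{\rm trade}]$.

Trading when $X\ge a$, with threshold payments, yields gain $(1-a)^2(1+2a)/6$ and rent $(1-a)^3/3$. This rule maximizes gain minus $a/(1-a)$ times rent. The rent equals $1+\kappa$ times the gain at $a=(1-\kappa)/(4+2\kappa)$. At that value $(1+\kappa)a/(1-a)<1$, so the rule is optimal for $\mathrm{SB}(\kappa)$. Hence
$$\frac{\mathrm{SB}(\kappa)}{\mathrm{FB}}=\frac{27(1+\kappa)^2}{4(2+\kappa)^3},\qquad0\le\kappa\le1.$$

| Average dilution | $o(r)$ | $r/4$ | $r/2$ | $3r/4$ | $r$ |
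|---|---|---|---|---|---|
| Sustainable share of the first best | 84.4% | 92.6% | 97.2% | 99.4% | 100% |

*b) Many airlines.* Let $2m$ unit-demand airlines have uniform values, and let a random $m$ of them hold a slot in each block. With $k$ buyers and $k'$ holders, uniform order statistics give a first best of $kk'/(2(k+k'+1))$. The VCG rents therefore sum to
$$2m\left(\frac{m^2}{2(2m+1)}-\frac{m-1}{4}\right)=\Big(1+\frac1m\Big)\mathrm{FB}.$$
The worst types receive zero under VCG, so the envelope argument of Appendix D shows that efficiency requires these rents. Thus the first best is $\kappa$-sustainable exactly when $\kappa\ge1/m$.

## VII. Conclusion

When credits are valued correctly, a closed economy never beats the monetary second best and can fall arbitrarily far below it. For patient agents, dilution acts exactly as a subsidy proportional to each agent's gain. If all agents can gain, any average rate above the discount rate suffices for Pareto efficiency.

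Our positive results are asymptotic in $r$ and use known distributions and a reserve. The model excludes persistent capacity shocks and the carry-over of unmet demand in [1]. Including these features, and determining the exact set of gains attainable with $d=0$ in every block, remain open.

## Appendix

### A. Proof of Theorem 2

*The market.* Fix $H>1$, and set $\sigma=e^{-H}$, $q=\sigma H/(2e)$ and $p=1/(1+q)$. Both states have $C=N_1=N_2=1$.

- State A has probability $p$, and agent 2 holds the item. Agent 1's value $v$ and agent 2's value $c$ lie in $[0,H]$, with $\mathbb P(v\ge a)=e^{-a}$ and $\mathbb P(c\le a)=\sigma e^{a}$ for $a\in[0,H]$.
- State B has probability $pq$, and agent 1 holds the item. Agent 2's value is $H$. Agent 1's value is $H-y$, where $y\in[1,H]$ and $\mathbb P(y\ge a)=1/a$ for $a\in[1,H]$.

For $a\in[0,H]$, direct integration gives
$$\mathbb P(v-c\ge a)=\sigma e^{-a}(1+H-a),\qquad\mathbb E(v-c-a)^+=\sigma e^{-a}(H-a).\tag{6}$$
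Since $\mathbb E[y]=1+\ln H$ and $\sigma H=2eq$,
$$\mathrm{FB}=pq\,(2e+1+\ln H).$$

*Part 1.* In state B, always trade at price $H$. In state A, trade when $v\ge c+1$, charging the buyer $c+1$ and paying the seller $v-1$. These are threshold payments, so the mechanism is truthful and voluntary.

Given state A, the buyer's expected payment is
$$\frac\sigma e\Big(1+\int_0^{H-1}(c+1)\,dc\Big)=\frac{\sigma(H^2+1)}{2e}.$$
By (6), it exceeds the seller's expected receipt by $\mathbb P(v-c\ge1)-\mathbb E(v-c-1)^+=\sigma/e$. Since $qH=\sigma H^2/(2e)$, each agent's overall expected payment is $p\sigma/(2e)>0$. The total gain is at least $pq(1+\ln H)$, whose ratio to $\mathrm{FB}$ tends to $1$ as $H\to\infty$.

*Two static inequalities.* Take any voluntary monetary mechanism, with interim utilities $U_i^A$ and $U_i^B$ in the two states.

In state A, let $Q_1(v)$ be the probability that agent 1 obtains the item and $Q_2(c)$ the probability that agent 2 loses it. Feasibility gives $\mathbb EQ_1\le\mathbb EQ_2$. The envelope formula gives
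$$\mathbb EU_1^A-U_1^A(0)=\int_0^HQ_1(a)e^{-a}\,da\le\mathbb EQ_1,$$
$$\mathbb EU_2^A\ge\int_0^HQ_2(a)\,\sigma e^{a}\,da\ge\mathbb EQ_2-\sigma.$$
Since $p\,\mathbb EU_2^A\le\rho_2$, it follows that
$$p\big(\mathbb EU_1^A-U_1^A(0)\big)\le p\sigma+\rho_2.\tag{7}$$

In state B, let $Q(y)$ be the probability that agent 1 loses the item. The total gain in this state is at most
$$\mathbb E[yQ(y)]=\int_1^H\frac{Q(a)}a\,da+Q(H)\le\mathbb EU_1^B+1,$$
again by the envelope formula. The total gain in state A is at most $\sigma H$. With $\xi=pq(2e+1)$, we obtain
$$g_1+g_2\le\xi+\rho_1.\tag{8}$$

*Part 2.* Consider an admissible mechanism with $d\le r/2$ always, and let $M=\sup_\omega u_1(\omega)$. Lemma 1 gives $\rho_i(m_\omega)\le\frac32u_i(\omega)$. Applying (8) in every block and averaging yields
$$u_1(\omega)+u_2(\omega)\le\xi+\tfrac32M\quad\text{for all }\omega.\tag{9}$$

Agent 1's continuation value never exceeds $M/r$. In state B its gain is nonpositive, so $\phi_1+J_1(w_1')\le M/r$. In state A, the same bound holds for the type $v=0$. Any other type $v$ obtains $U_1^A(v)-U_1^A(0)$ more in expectation. Hence (1), (7) and (9) give
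$$\frac{1+r}r\,u_1(\omega)\le\frac Mr+p\sigma+\frac32\Big(\xi+\frac32M-u_1(\omega)\Big).$$
Letting $u_1(\omega)\to M$ yields $M\le p\sigma+\frac32\xi+\frac34M$. As $p\sigma\le\xi$, we get $M\le10\xi$. By (9), the total gain at every ledger is at most
$$16\xi\le\frac{103}{\ln H}\,\mathrm{FB}.$$
Taking $H$ large proves both parts. ∎

### B. Proof of Theorem 3

*Constants.* By (3), we can choose $\gamma>0$ so that
$$4\gamma\le\min_ig_i^*,\qquad\sum_i\frac{4\gamma}{\mu_i}\le1,\qquad3\gamma\sqrt n\le\epsilon,$$
and
$$\rho_i^*+\frac{4\gamma\bar V}{\mu_i}\le(1+\kappa)(g_i^*-3\gamma)\quad\text{for all }i.\tag{10}$$
For $|z|\le R\le\gamma$, the probability of $m^{(i)}$ lies in $[0,4\gamma/\mu_i]$, so $m(z)$ is well defined. Also
$$\gamma\le g_i^*-3\gamma\le u_i\le g_i^*-\gamma\le\bar V,\tag{11}$$
which gives $|u-g^*|\le\epsilon$.

Set $\eta=\gamma/(4n\bar V)$. The payments in $m(z)$ are uniformly bounded, and the ratios $z_k/z_i$ used in case (a) are at most $1/\eta$ in absolute value. Hence $|\Delta|\le L$ for a constant $L$ independent of $R$ and $r$. Set
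$$K=\max\{\kappa,(\bar V+L)/\gamma\},\qquad a=\frac{\gamma}{2\sqrt n\,R}.$$
Choose $R\le\gamma\min\{1,\epsilon\}$ so small that $4K/a\le\epsilon$. Finally, let $r$ be small enough that
$$Kr<1,\qquad2ar\le1,\qquad rL\le R/2,\qquad rL^2\le R^2\min\{1,a/8\}.$$

*Drift.* In an ordinary block, (4) and (5) give
$$z\cdot\mathbb E[\Delta]=-\gamma|z|^2/R\le-a|z|^2.$$
In a corrective block, we claim that $z\cdot\Delta\le-a|z|^2$ for every state and all reports.

In case (a), this follows from (4), $\mathbb E[\tilde t]=0$ and $z\cdot\tilde t=0$.

In case (b), $z_j<0$ and $\Delta_j=u_j\ge\gamma$. In case (c), agent $j$ receives as many items as possible, so $g_j(m)\ge g_j^*$. Then $\Delta_j\le-\gamma$ by (11), while $z_j>0$. In both cases, $|\Delta_i|\le2\bar V$ and $|z_i|<\eta|z_j|$ for $i\ne j$. Therefore
$$z\cdot\Delta\le-|z_j|(\gamma-2n\eta\bar V)=-\frac\gamma2|z_j|\le-a|z|^2,$$
where the last step uses $|z_j|\ge|z|/\sqrt n$ and $|z|\le R$.

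Write $Y=|z|^2$. We have shown that
$$Y'\le(1-2ar)Y+r^2L^2\tag{12}$$
holds in expectation in ordinary blocks and surely in corrective blocks.

*Feasibility.* In an ordinary block, $|z'|\le R/2+rL\le R$. In a corrective block, $Y>R^2/4$, so (12) gives $Y'\le Y$. Thus $|z|\le R$ after any reports.

The shares are therefore positive and sum to at most one. At $\ell=1$, the reserve is at most $2R|\lambda|/\Lambda$. Since $\bar u_i\ge2\gamma$, this is at most $R/\gamma\le\epsilon$.

*Admissibility.* First let $\ell=1$. By step 5 and linearity,
$$\phi_i+J_i(w_i')=J_i((1-d)w_i)+\phi_i-t_i+D_i.\tag{13}$$
The dividend does not depend on the reports, so NIC follows from the incentive compatibility of $m$. The expectation of (13) is $(1-d)u_i/r+(1+d/r)u_i=(1+r)u_i/r$, which proves (1).

For NIR, we show that $\phi_i-t_i+D_i\ge0$ in every truthful realization. In an ordinary block, $\phi_i-t_i\ge0$ by construction. Moreover, $\rho_i(m(z))\le\rho_i^*+4\gamma\bar V/\mu_i$, so $D_i\ge0$ by (10) and (11). In a corrective block,
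$$\phi_i-t_i+D_i=\phi_i+\Delta_i+Ku_i\ge-\bar V-L+K\gamma\ge0.$$

At a scale $\ell<1$, every expected gain, continuation value and value of sitting out is multiplied by $\ell$. Hence (1), NIC and NIR hold at those ledgers too.

*Dilution index.* From any ledger, iterating (12) gives
$$\mathbb E[Y^b]\le(1-2ar)^{b-1}R^2+\frac{R^2}{2a}.$$
Thus $\langle Y\rangle_\omega\le R^2/a$. By Markov's inequality, the discounted frequency of corrective blocks is at most $4/a$. The index is at most $\kappa+4K/a\le\kappa+\epsilon$.

*Corrective blocks are rare.* We use a standard exponential drift argument [18]. Let $X=(Y'-Y)/r$, $A=2RL$ and $\beta=aR^2/8$. Then $|X|\le A$, and (12) gives $\mathbb E[X]\le-\beta$ whenever $Y\ge R^2/8$.

Let $h=\min\{1/A,\beta/(2A^2)\}$ and $\zeta=h\beta/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{hX}]\le1-\zeta$ whenever $Y\ge R^2/8$. Hence $\Phi^b=\exp(hY^b/r)$ satisfies
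$$\mathbb E[\Phi^{b+1}]\le(1-\zeta)\,\mathbb E[\Phi^b]+\exp\!\big(1+hR^2/(8r)\big).$$
As $\Phi^1=1$, induction gives $\mathbb E[\Phi^b]\le\zeta^{-1}\exp(1+hR^2/(8r))$. Markov's inequality now yields
$$\mathbb P(Y^b>R^2/4)\le(e/\zeta)\exp\!\big(-hR^2/(8r)\big).$$
This proves the last claim. ∎

### C. Proof of Theorem 4

*Necessity.* Let $u$ be $\kappa$-sustainable. For each $\epsilon>0$, apply Lemma 1 at the initial ledger of a mechanism from Definition 4. The resulting pair lies in $\mathcal F$ and satisfies
$$|u(\omega)-u|\le\epsilon,\qquad0\le\bar\rho_i(\omega)\le(1+\kappa+\epsilon)(u_i+\epsilon).$$
A limit point as $\epsilon\to0$ is the required pair.

*Sufficiency.* Let $(u,\rho)\in\mathcal F$ with $\rho\le(1+\kappa)u$, and fix $\epsilon>0$. Since $u$ is positive, $\rho_i<(1+\kappa+\epsilon/2)u_i$ for all $i$. By the definition of $\mathcal F$, some voluntary $m^*$ has $|g^*-u|\le\epsilon/2$ and satisfies (3) with $\kappa+\epsilon/2$ in place of $\kappa$. Apply Theorem 3 with tolerance $\epsilon/2$.

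*Symmetric markets.* Summing the conditions shows that every $\kappa$-sustainable vector has total gain at most $\mathrm{SB}(\kappa)$. Conversely, average a pair attaining $\mathrm{SB}(\kappa)$ over all permutations of the agents. The result lies in $\mathcal F$, gives each agent the gain $\mathrm{SB}(\kappa)/n>0$, and satisfies every individual condition. ∎

### D. Proofs of Theorem 5 and Corollary 1

The next lemma turns a bound on total rent into a bound for each agent. It adapts Shapley's method of endogenous utility weights [19].

**Lemma 2.** *Suppose all agents can gain, and let $\theta>0$ and $0\le\kappa_0<\kappa$. Let $\Gamma$ map each positive $\lambda$ to a nonempty convex subset of $\mathcal F$, with closed graph. Suppose every $(g,\rho)\in\Gamma(\lambda)$ satisfies*
$$\lambda\cdot g\ge\theta W(\lambda),\qquad\lambda\cdot\rho\le(1+\kappa_0)\,\lambda\cdot g.\tag{14}$$
*Then, for some positive $\lambda$, some $(g,\rho)\in\Gamma(\lambda)$ has $\rho_i<(1+\kappa)g_i$ for all $i$.*

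*Proof.* Since all agents can gain, $W\ge W_0$ on the unit simplex for some $W_0>0$. Put $f=g-\rho/(1+\kappa)$. For positive $\lambda$ in the simplex and $(g,\rho)\in\Gamma(\lambda)$, we have $f_i\le\bar V$ and
$$\lambda\cdot f\ge\chi:=\theta W_0\frac{\kappa-\kappa_0}{1+\kappa}>0.$$

Choose $0<\nu<\min\{1/n,\chi/(n\bar V)\}$, and let $P$ be the part of the simplex where every $\lambda_i\ge\nu$. By (14), the sets $\Gamma(\lambda)$ for $\lambda\in P$ lie in a common compact box. Kakutani's theorem gives a fixed point of
$$(\lambda,(g,\rho))\longmapsto\Big(\arg\min_{\lambda'\in P}\lambda'\cdot f\Big)\times\Gamma(\lambda).$$
At this point, $\lambda'\cdot f\ge\chi$ for every $\lambda'\in P$. Take $\lambda'_k=\nu$ for all $k\ne i$. Then $(1-n\nu)f_i\ge\chi-n\nu\bar V>0$. ∎

*Proof of Theorem 5, part 1.* Fix a positive $\lambda$. At a given state and profile, let $G$ be the maximum of $\sum_k\lambda_k\phi_k$. Let $G_{-i}$ be the same maximum subject to $x_i=e_i$. A weighted VCG mechanism selects a maximizer and charges
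$$t_i=\frac1{\lambda_i}\Big(G_{-i}-\sum_{k\ne i}\lambda_k\phi_k\Big).$$
It is truthful, and agent $i$'s utility is $(G-G_{-i})/\lambda_i\ge0$. We claim that
$$\sum_i(G-G_{-i})\le2G.\tag{15}$$

Since values are nonnegative, some maximizer has $\sum_ix_i\ge\sum_ie_i$. Pair each released unit with a distinct acquired unit, and call each pair a *move*. Each unpaired acquired unit is a move by itself. The weight of a move is the weighted marginal value acquired minus the weighted marginal value released. These weights sum to $G$.

Cancel all moves that involve agent $i$. The resulting allocation is feasible and has $x_i=e_i$. Because marginal values diminish, each remaining buyer keeps its most valuable acquired units and each remaining seller releases its least valuable ones. The weighted gain is therefore at least the total weight of the remaining moves. Hence $G-G_{-i}$ is at most the total weight of the moves involving $i$. Each pair involves two agents, and each unpaired move involves one agent and has nonnegative weight. This proves (15).

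Taking expectations gives $\lambda\cdot\rho\le2W(\lambda)=2\,\lambda\cdot g$. The choice $\lambda=\mathbf 1$ shows that $\mathrm{SB}(1)=\mathrm{FB}$.

Now let $\Gamma(\lambda)$ consist of the pairs of all $\lambda$-weighted VCG mechanisms, with randomized tie-breaking. Its gain vectors are exactly the maximizers of $\lambda\cdot g$ on $\mathcal G$. Its rent vector does not depend on the tie-breaking and is continuous in $\lambda$. Thus $\Gamma$ has nonempty convex values and a closed graph. Lemma 2, with $\theta=\kappa_0=1$, gives a VCG mechanism satisfying (3). Its gain vector is Pareto efficient because $\lambda$ is positive, and it is $\kappa$-sustainable by Theorem 4.

*Proof of Theorem 5, part 2.* Let $F$ be the value distribution. Suppose $(g,\rho)\in\mathcal F$ and $\lambda\cdot g=W(\lambda)$ for a positive $\lambda$. Take voluntary mechanisms whose pairs converge to $(g,\rho)$. The $\lambda$-optimal allocation is almost surely unique, so their allocations converge to it in probability. Since the density is positive, their interim allocation rules converge in $L^1[0,1]$.

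Under the optimal rule, let $Q_i^+(a)$ be the probability that agent $i$ with value $a$ obtains the item as buyer. Let $Q_i^-(a)$ be the probability that it loses the item as holder. Passing to the limit in the envelope formula gives
$$\rho_i\ge\frac12\int_0^1\Big[Q_i^+(a)\big(1-F(a)\big)+Q_i^-(a)F(a)\Big]\,da.\tag{16}$$

For $\lambda=\mathbf 1$, we have $Q_i^+=F$, $Q_i^-=1-F$ and $\mathrm{FB}=\int_0^1F(1-F)\,da>0$. Thus every pair with total gain $\mathrm{FB}$ has total rent at least $2\,\mathrm{FB}$. Since $\mathrm{SB}(\kappa)$ is attained, $\mathrm{SB}(\kappa)<\mathrm{FB}$ for $\kappa<1$.

Now let values be uniform, and let $g$ be positive and Pareto efficient. After relabeling the agents, $g$ maximizes $\lambda\cdot g$ on $\mathcal G$ for $\lambda=(1,\theta)$ with $0\le\theta\le1$. The case $\theta=0$ would give $g_2<0$, so $\theta>0$. Then $Q_2^+(a)=\theta a$ and $Q_2^-(a)=1-\theta a$, which gives $g_2=(4\theta-3)/12$. By (16), every $\rho$ with $(g,\rho)\in\mathcal F$ satisfies
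$$\rho_2\ge\frac{3-\theta}{12}\ge2g_2.$$
By Theorem 4, $g$ is not $\kappa$-sustainable for any $\kappa<1$. ∎

*Proof of Corollary 1.* We use the following special case of [13, Theorem 1.1]. Consider unit-demand buyers and unit-supply sellers of identical items, with independent, finitely supported, nonnegative values. Then some Bayesian incentive-compatible, interim individually rational and strongly budget-balanced mechanism attains at least half of the first-best gains from trade.

Apply this result in each state to the values $\lambda_iv_i$, and divide agent $i$'s payment by $\lambda_i$. This gives a voluntary mechanism with $\lambda\cdot\rho=\lambda\cdot g\ge W(\lambda)/2$.

Choose $\kappa_0\in[0,\kappa)$ with $1/(2-\kappa_0)\ge\theta$. Run the weighted VCG mechanism with probability $\kappa_0/(2-\kappa_0)$ and the above mechanism otherwise. By (15), the mixture satisfies
$$\lambda\cdot g\ge\frac{W(\lambda)}{2-\kappa_0},\qquad\lambda\cdot(\rho-g)\le\frac{\kappa_0W(\lambda)}{2-\kappa_0}\le\kappa_0\,\lambda\cdot g.$$
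Hence the set $\Gamma(\lambda)$ of all pairs in $\mathcal F$ satisfying (14) is nonempty. It is convex, and $\Gamma$ has a closed graph. Lemma 2 gives a pair with $0\le\rho_i<(1+\kappa)g_i$ for all $i$. Its gain vector is positive, and it is $\kappa$-sustainable by Theorem 4. ∎
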